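\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nh}{{\hat n}}
\newcommand{\nb}{{\bar n}}
\newcommand{\nt}{{\tilde n}}

\title{Sharp uniform error bounds for polynomial approximation\\ of noisy functions with Mallows' $C_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm NoisyChebtrunc of Matsuda and Nakatsukasa interpolates $N+1$ noisy samples at Chebyshev points and truncates the interpolant at a degree $\nh$ chosen by Mallows' $C_p$. Their infinity-norm error bound concerns a degree fixed in advance, and they left the analysis of the complete algorithm open. We solve this problem for independent, centered subgaussian or subexponential noise of unknown level $\sigma$. We prove a non-asymptotic concentration inequality for the error, and a lower bound that determines the worst-case expected error on every class of functions defined by bounds on the best approximation errors. The constants depend only on the ratio of the tail parameter of the noise to $\sigma$. If the bounds decay like $n^{-s}$ and $\sigma$ is fixed, the worst-case rate is exactly $N^{-s/(2s+2)}$. The predicted error $\sigma\sqrt{\nh/N}$ is valid, up to a logarithm and a spectrally small term, under a decay condition that the Runge function satisfies. For $f(x)=|x|$ it is asymptotically too small by the factor $\sqrt{\nh}$. Finally, for i.i.d.\ Gaussian noise and unknown $s$ in a compact subinterval of $[1/4,\infty)$, we consider all degree selection rules that use only the magnitudes of the Chebyshev coefficients and have error $N^{-1/2+o(1)}$ at $f=0$. The best rate among them is $(\sqrt{\log\log N}/N)^{2s/(4s+3)}$.
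\end{abstract}

\section{Introduction}

Interpolation at the Chebyshev points $x_i=\cos(i\pi/N)$, $0\le i\le N$, is the standard way to replace a continuous function $f$ on $[-1,1]$ by a polynomial. It costs $O(N\log N)$ operations, and its uniform error is within a logarithmic factor of the best possible \cite{atap}. Suppose now that we can only observe
\[
y_i=f(x_i)+\epsilon_i,\qquad i=0,\dots,N,
\]
where the $\epsilon_i$ are random errors of size $\sigma$. The interpolant then reproduces the noise, and it is better to truncate its Chebyshev series to a polynomial $p_n$ of lower degree $n$. Matsuda and Nakatsukasa \cite{MN} proposed to take the degree $\nh$ that minimizes Mallows' $C_p$ \cite{mallows} over $0\le n\le\nb=\lfloor (N+1)/2\rfloor$. They named the method NoisyChebtrunc.

Let $E_n(f)$ be the error of best uniform approximation of degree $n$. The main theorem of \cite[Thm.~4.3]{MN} says that, for independent subgaussian noise with parameter $\sigma$ and a \emph{fixed} degree $n$,
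\begin{equation}\label{eq:MN}
\|p_n-f\|_\infty\le\Big(\frac2\pi\log(n+1)+1\Big)\sqrt{n+1}\Big(\frac{2t\sigma}{\sqrt N}+\sqrt8\,E_n(f)\Big)+E_n(f)
\end{equation}
with probability at least $1-2(n+1)\exp(-t^2/2)$. From this the authors predict that the algorithm converges spectrally at first, and afterwards has error about $\sigma\sqrt{\nh/N}$. However, \eqref{eq:MN} carries no information on $\nh$, and they pose a guarantee that includes the degree selection as an open problem.

In this paper we give such a guarantee and show that it cannot be improved. For a nonincreasing nonnegative sequence $e=(e_m)_{m\ge1}$, let
\[
\F(e)=\{f\in C[-1,1]:E_m(f)\le e_m\text{ for all }m\ge1\},
\]
and define
\begin{equation}\label{eq:Psi}
\begin{gathered}
\eta=\frac{\sigma+e_\nb}{\sqrt N},\qquad
n_*=\max\big(\{1\}\cup\{1\le m\le\nb:e_m\ge\eta\sqrt m\}\big),\\
\phi_m=e_m\log\Big(1+\frac{\eta m}{e_m}\Big),\qquad
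\Psi=\eta+\max_{1\le m\le n_*}\phi_m,
\end{gathered}
\end{equation}
with $\phi_m=0$ if $e_m=0$. For independent subgaussian or subexponential noise as in \eqref{eq:noise} below, we prove that
\begin{equation}\label{eq:main}
c\,\Psi\le\sup_{f\in\F(e)}\E\|p_\nh-f\|_\infty\le C\,\Psi
\end{equation}
for every $e$, every $N\ge4$ and every $\sigma>0$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound also holds with high probability. The algorithm is analyzed unchanged, including its estimate of $\sigma$. Unlike those in \eqref{eq:MN}, our constants are not explicit.

We then settle the prediction for two test functions of \cite{MN}. It is correct up to a logarithm for the Runge function (Theorem~\ref{thm:fast}), and wrong by a power of $N$ for $|x|$ (Theorem~\ref{thm:abs}). Theorem~\ref{thm:blind} determines, for Gaussian noise, how much of the loss can be recovered by another criterion based on the magnitudes of the coefficients. The results relate to earlier work in two fields.
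\begin{itemize}
\item In numerical analysis, the closest work after \cite{MN} is that of Nakatsukasa and Zhang \cite{NZ}. They adapt the sampling to heteroskedastic noise and prove bounds of the type \eqref{eq:MN}, again setting aside the effect of $C_p$. Our approximation tools are classical: de la Vall\'ee Poussin means, Fej\'er's polynomials with large partial sums \cite{zygmund}, and the Rudin--Shapiro polynomials \cite{rudin}.
\item In statistics, uniform bounds for series estimators of deterministic dimension are given in \cite{belloni,CC}. Our fixed-degree improvement of \eqref{eq:MN}, Theorem~\ref{thm:fixed}, is of this known kind and is only a preliminary. The optimality theory of $C_p$ concerns quadratic loss \cite{BM,li,shibata}, while uniform guarantees usually come from Lepski's method \cite{GN,lepski}; see the survey \cite{chet}. It is known that a truncation level suited to $L_2$ can lose a power of $N$ in pointwise loss, as Arbel, Gayraud and Rousseau \cite{AGR} showed for a Bayesian procedure on Sobolev classes. The exponent $s/(2s+2)$ also appears in a sup-norm lower bound in the recent study \cite{local} of least-squares estimators. We know of no earlier matching uniform bounds for $C_p$. The proof of Theorem~\ref{thm:blind} borrows block tests and mixtures over scales from the theory of adaptive testing \cite{IS,spok}.
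\end{itemize}

\emph{Notation.} Throughout, $N\ge4$, and the $\epsilon_i$ are independent with mean zero and variances $\sigma_i^2$, which need not be equal. We assume that
\begin{equation}\label{eq:noise}
\sigma^2=\frac1{N+1}\sum_{i=0}^N\sigma_i^2>0,\qquad
\E\exp\Big(\Big|\frac{\epsilon_i}{K\sigma}\Big|^\alpha\Big)\le2\quad(0\le i\le N),
\end{equation}
where $\alpha=2$ (subgaussian noise) or $\alpha=1$ (subexponential noise). For i.i.d.\ Gaussian noise one can take $\alpha=K=2$. The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $K$. In particular $\sigma_i\le C\sigma$. We write $a\asymp b$ if $cb\le a\le Cb$. The Chebyshev polynomials are $T_k$, and $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$. Vectors and matrices are bold. For an integer interval $I=(a,b]$ with $|I|$ elements, $\|\bm u\|_I^2=\sum_{k\in I}u_k^2$.

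\subsection{Motivation and illustration}

We describe the mechanism informally. Each computed Chebyshev coefficient carries noise of order $\sigma/\sqrt N$, and $C_p$ discards a run of coefficients that is on average below this level. Consider
\[
f=\frac{\sigma}{10\sqrt N}(T_1+\dots+T_m).
\]
Almost all of $f$ will be discarded. In $L_2$ this is the right decision, because keeping $m$ coefficients would introduce more noise than signal. At $x=1$, however, the discarded terms add up to $\sigma m/(10\sqrt N)$, whereas the noise would partly cancel and contribute only about $\sigma\sqrt{m/N}$. This explains the quantity $\eta m$ in \eqref{eq:Psi}. The logarithm in $\phi_m$ interpolates between this effect and the usual logarithmic growth of partial sums.

The effect occurs for ordinary functions. For $f(x)=|x|$ and fixed $\sigma$, we shall see that $\nh$ has order $N^{1/4}$ and the error has order $N^{-1/4}$. Truncation at degree about $N^{1/3}$ would give error $O(N^{-1/3}\log N)$.

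\section{Algorithm}

\subsection{Orthogonal coordinates}

Let $d_0=d_N=1/\sqrt2$, let $d_i=1$ otherwise, and put $\bm D=\operatorname{diag}(d_i)$. The matrix $\bm U$ with entries $U_{ki}=\sqrt{2/N}\,d_kd_iT_k(x_i)$, $0\le k,i\le N$, is orthogonal; see \cite[Sec.~2.1]{MN}. The degree-$m$ truncation of the interpolant of a data vector $\bm v$ is
\[
S_m\bm v=\sqrt{2/N}\sum_{k=0}^md_k(\bm{UDv})_kT_k .
\]
Let $\bm f$ be the vector of exact samples, and write $S_mf=S_m\bm f$ and $p_m=S_m\bm y$. We work with the coordinates
\[
\bm u=\bm{UDy}=\bm\theta+\bm z,\qquad\bm\theta=\bm{UDf},\qquad\bm z=\bm{UD\epsilon}.
\]
Subtracting a polynomial of degree $m$ from $f$ does not change $\theta_k$ for $k>m$, and $\sum_i d_i^2=N$. Hence
\begin{equation}\label{eq:tail}
\|\bm\theta\|_{(m,N]}\le\sqrt N\,E_m(f).
\end{equation}
By Cauchy--Schwarz, for $\ell\le m$,
\begin{equation}\label{eq:CS}
\|S_m\bm v-S_\ell\bm v\|_\infty\le\sqrt{2(m-\ell)/N}\,\|\bm{UDv}\|_{(\ell,m]}.
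\end{equation}

\subsection{Degree selection by Mallows' $C_p$}

In these coordinates, the variance estimate and the criterion of \cite[Sec.~2.2]{MN} are
\[
\hat\sigma^2=\frac{\|\bm u\|_{(\nb,N]}^2}{N-\nb},\qquad
C_p(\ell)=\|\bm u\|_{(\ell,N]}^2+2\hat\sigma^2\Big(\ell+1-\frac{2\ell+1}{2N}\Big).
\]
NoisyChebtrunc returns $p_\nh$, where $\nh$ minimizes $C_p$ on $\{0,\dots,\nb\}$. Ties may be broken arbitrarily. We set $\lambda^2=2(1-1/N)\hat\sigma^2$, so that $\lambda\le\sqrt2\hat\sigma$, and $\lambda\ge1.4\hat\sigma$ if $N\ge50$.

\begin{lemma}\label{lem:Cp}
We have
\begin{align}
\|\bm u\|_{(\ell,\nh]}&\ge\lambda\sqrt{\nh-\ell}\qquad(0\le\ell\le\nh),\label{eq:kept}\\
\|\bm u\|_{(\nh,\ell]}&\le\lambda\sqrt{\ell-\nh}\qquad(\nh\le\ell\le\nb).\label{eq:dropped}
\end{align}
In particular, $\|p_\ell-p_\nh\|_\infty\le2\hat\sigma(\ell-\nh)/\sqrt N$ for $\nh\le\ell\le\nb$.
\end{lemma}
\begin{proof}
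For $a\le b$ we have $C_p(b)-C_p(a)=\lambda^2(b-a)-\|\bm u\|_{(a,b]}^2$. Both inequalities therefore restate $C_p(\nh)\le C_p(\ell)$. The last claim follows from \eqref{eq:dropped} and \eqref{eq:CS}.
\end{proof}

\section{Bias and variance analysis}

\subsection{Bias}

By Lemma~\ref{lem:Cp}, $p_\nh$ is close to the next few truncations, and so to their average. Such an average has a smaller Lebesgue constant than a single truncation. The following is a discrete form of a classical estimate for de la Vall\'ee Poussin means.

\begin{lemma}\label{lem:VP}
Let $m\ge0$ and $h\ge1$ be integers with $m+h\le N$, and let $V_{m,h}=\frac1h\sum_{\ell=m}^{m+h-1}S_\ell$. Then
\[
\|V_{m,h}f-f\|_\infty\le\big(5+\log(1+2m/h)\big)E_m(f).
\]
\end{lemma}
\begin{proof}
Put $\omega_i=i\pi/N$ for $0\le i<2N$. Averaging Dirichlet kernels gives
\[
V_{m,h}f(\cos\omega)=\frac1{2N}\sum_{i=0}^{2N-1}f(\cos\omega_i)W(\omega-\omega_i),\qquad
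W(\omega)=\frac{\sin\frac{(2m+h)\omega}2\,\sin\frac{h\omega}2}{h\sin^2\frac\omega2}.
\]
On $[-\pi,\pi]$ we have $|W(\omega)|\le\kappa(|\omega|)$, where $\kappa(\omega)=\min\{2m+h,\ \pi/\omega,\ \pi^2/(h\omega^2)\}$. Since $\kappa$ is nonincreasing and the nodes have spacing $\pi/N$,
\[
\frac1{2N}\sum_i|W(\omega-\omega_i)|\le\frac{2m+h}N+\frac1\pi\int_0^\pi\kappa\le4+\log(1+2m/h).
\]
This bounds the operator norm of $V_{m,h}$. The lemma follows because $V_{m,h}$ reproduces polynomials of degree at most $m$.
\end{proof}

\subsection{Noise}

We use the Hanson--Wright inequality in the form of \cite[Prop.~1.1]{GSS}. Under \eqref{eq:noise}, for a symmetric matrix $\bm A$ and $r>0$, with probability at least $1-2\exp(-r)$,
\begin{equation}\label{eq:HW}
|\bm\epsilon^T\bm A\bm\epsilon-\E\,\bm\epsilon^T\bm A\bm\epsilon|\le C\sigma^2\big(\|\bm A\|_F\sqrt r+\|\bm A\|_2\,r^{2/\alpha}\big).
\end{equation}

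\begin{lemma}\label{lem:noise}
Fix $r\ge1$, a vector $\bm w$, and a nonempty interval $I\subset(0,N]$. Each of the following holds with probability at least $1-2\exp(-r)$:
\begin{align}
|\bm w^T\bm z|&\le C\sigma\|\bm w\|_2\,r^{1/\alpha},\label{eq:lin}\\
\big|\|\bm z\|_I^2-\sigma^2|I|\big|&\le C\sigma^2\big(\sqrt{|I|r}+r^{2/\alpha}\big).\label{eq:quad}
\end{align}
Moreover, \eqref{eq:quad} implies $\big|\|\bm z\|_I-\sigma\sqrt{|I|}\big|\le C\sigma r^{1/\alpha}$.
\end{lemma}
\begin{proof}
For \eqref{eq:lin}, apply \eqref{eq:HW} to $\bm A=\bm a\bm a^T$ with $\bm a=\bm D\bm U^T\bm w$, and note that $\|\bm a\|_2\le\|\bm w\|_2$.

Next, $\|\bm z\|_I^2=\bm\epsilon^T\bm A\bm\epsilon$ with $\bm A=\bm{D\Pi D}$, where $\bm\Pi$ is an orthogonal projection of rank $|I|$. Thus $\|\bm A\|_2\le1$ and $\|\bm A\|_F\le\sqrt{|I|}$, and it remains to compute the mean. We have
\[
\E z_k^2=\frac{d_k^2}N\sum_{i=0}^Nd_i^4\sigma_i^2(1+\cos2k\omega_i),\qquad
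\frac1N\sum_{i=0}^Nd_i^4\sigma_i^2=\sigma^2+O(\sigma^2/N).
\]
Since $|\sum_{k\in I}\cos2k\omega|\le\min\{|I|,1/|\sin\omega|\}$,
\[
\frac1N\sum_{i=0}^N\Big|\sum_{k\in I}\cos2k\omega_i\Big|
\le\frac{2|I|}N+\frac{\sqrt{|I|}}N\sum_{i=1}^{N-1}(\sin\omega_i)^{-1/2}\le C\sqrt{|I|}.
\]
The factor $d_N^2$ affects a single term. Hence $|\E\|\bm z\|_I^2-\sigma^2|I||\le C\sigma^2\sqrt{|I|}$, which proves \eqref{eq:quad}.

For the last claim, use $|a-b|\le|a^2-b^2|/b$ if the first term on the right of \eqref{eq:quad} is the larger one, and $|a-b|\le|a^2-b^2|^{1/2}$ otherwise.
\end{proof}

For $t\ge1$, put
\[
\nu_m=\sigma\sqrt{\frac{m+1}N}\,\big(\log^{1/\alpha}(m+2)+t\big).
\]

\begin{lemma}\label{lem:event}
Fix $0\le n\le\nb$ and $t\ge1$. On an event $\Omega(n,t)$ of probability at least $1-\exp(-t^\alpha)$,
\begin{align}
\|S_m\bm\epsilon\|_\infty&\le C\nu_m&&(0\le m\le N),\label{eq:sup}\\
\big|\|\bm z\|_I-\sigma\sqrt{|I|}\big|&\le\tfrac1{100}\sigma\sqrt{|I|}+C\sigma t&&(I\in\mathcal I),\label{eq:energy}\\
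\|p_\ell-p_\nh\|_\infty&\le C\,\frac{\sigma+E_\nb(f)}{\sqrt N}(\ell-\nh)+C\nu_\ell&&(\nh\le\ell\le\nb).\label{eq:step}
\end{align}
Here $\mathcal I$ consists of $(\nb,N]$ and all intervals $(n,\ell]$ and $(\ell,n]$ in $(0,N]$.
\end{lemma}
\begin{proof}
For each $x\in[-1,1]$ we have $S_m\bm\epsilon(x)=\bm w^T\bm z$ with $\|\bm w\|_2^2\le2(m+1)/N$. By Bernstein's inequality for trigonometric polynomials, $\|S_m\bm\epsilon\|_\infty$ is at most twice the maximum of $|S_m\bm\epsilon|$ over the $4m+5$ points $\cos(j\pi/(4m+4))$. Applying \eqref{eq:lin} at these points with $r=t^\alpha+3\log(m+2)+5$ gives \eqref{eq:sup}. This is the argument of Salem and Zygmund \cite{SZ}.

For $I\in\mathcal I$, apply \eqref{eq:quad} with $r=t^\alpha+2\log(|I|+1)+5$. Since $C\log(|I|+1)\le\sqrt{|I|}/100+C'$, this gives \eqref{eq:energy}. The family $\mathcal I$ has at most three intervals of each length, so all the failure probabilities together sum to less than $\exp(-t^\alpha)$.

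Finally, \eqref{eq:tail} and \eqref{eq:energy} give $\hat\sigma\le C(\sigma+E_\nb(f)+\sigma t/\sqrt N)$. Now \eqref{eq:step} follows from Lemma~\ref{lem:Cp} and $\sigma t\ell/N\le\nu_\ell$.
\end{proof}

\section{Uniform concentration}

\subsection{All degrees at once}

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:noise} and let $t\ge1$. With probability at least $1-\exp(-t^\alpha)$,
\begin{equation}\label{eq:fixed}
\|p_m-f\|_\infty\le C\nu_m+\big(5+\log(2m+1)\big)E_m(f)\qquad\text{for all }0\le m<N.
\end{equation}
\end{theorem}
\begin{proof}
On any of the events $\Omega(n,t)$, combine \eqref{eq:sup} with Lemma~\ref{lem:VP} for $h=1$.
\end{proof}

At a fixed confidence level, the order of the noise term is smaller than in \eqref{eq:MN} by a factor $\log m$, and that of the bias term by a factor $\sqrt m$. One may put $m=\nh$ in \eqref{eq:fixed}, but the right side is then random and not yet under control.

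\subsection{The selected degree}

We now come to the main result. Recall the quantities in \eqref{eq:Psi}. For an individual function one can take $e_m=E_m(f)$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:noise}, and let $e$ be any nonincreasing nonnegative sequence. For every $f\in\F(e)$ and $t\ge1$, the output of NoisyChebtrunc satisfies
\[
\PP\Big[\|p_\nh-f\|_\infty>C\big(\Psi+\eta t\sqrt{n_*}+\eta t^2\big)\Big]\le\exp(-t^\alpha).
\]
Consequently $\E\|p_\nh-f\|_\infty\le C\Psi$.
\end{theorem}
\begin{proof}
The function $a\mapsto a\log(1+b/a)$ is increasing and bounded by $b$. Therefore
\begin{equation}\label{eq:range}
\eta\sqrt{n_*}\log(1+\sqrt{n_*})\le\Psi\le\eta(n_*+1).
\end{equation}
Let $n=\min\{n_*+1,\nb\}$. We work on $\Omega(n,t)$.

We first show that
\begin{equation}\label{eq:degree}
\nh\le C(n_*+t^2).
\end{equation}
This is clear if $n_*=\nb$, or if $t^2\ge c_0N$ for a small constant $c_0$ to be chosen. If $e_\nb>\sigma/100$, then $e_m\ge\eta\sqrt N/101$ for all $m\le\nb$. In that case $n_*\ge cN$, and \eqref{eq:degree} is again clear.

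In the remaining case, \eqref{eq:tail}, \eqref{eq:energy} and $N-\nb\ge2N/5$ give
\[
\hat\sigma\ge0.99\sigma-C\sigma t/\sqrt N-1.6\,e_\nb\ge0.96\sigma
\]
when $c_0$ is small enough. Also $N>1/c_0\ge50$, so $\lambda\ge1.3\sigma$. As $n=n_*+1$, we have
\[
\|\bm\theta\|_{(n,N]}\le\sqrt N\,e_n\le(\sigma+e_\nb)\sqrt n\le1.01\sigma\sqrt n.
\]
If $\nh=n+k$ with $k>0$, then \eqref{eq:kept} and \eqref{eq:energy} yield
\[
1.3\sigma\sqrt k\le1.01\sigma\sqrt n+1.01\sigma\sqrt k+C\sigma t,
\]
and \eqref{eq:degree} follows.

Next we choose the mean with which $p_\nh$ is compared. Let $n_1$ be the least integer $j\ge1$ with $e_j\le\eta j$. Since $e_\nb\le\eta\sqrt N\le\eta\nb$, we have $n_1\le\nb$. If $n_1\ge2$, then $e_{n_1-1}>\eta(n_1-1)$, so $n_1-1\le n_*$ and $\phi_{n_1-1}\ge\eta(n_1-1)\log2$. Thus in all cases
\[
n_1\le n_*+1,\qquad\eta n_1\le C\Psi.
\]
Set
\[
m=\max\{\nh,n_1\},\qquad h=\max\{1,\lceil e_m/\eta\rceil\}.
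\]
Then $e_m\le\eta m$, so $h\le m$. Moreover $e_m\le\eta h\le\eta+e_m$, which gives
\begin{equation}\label{eq:h}
\eta h+\big(5+\log(1+2m/h)\big)e_m\le\eta+C\phi_m.
\end{equation}

Suppose that $m+h-1\le\nb$, and write
\[
p_\nh-f=\frac1h\sum_{\ell=m}^{m+h-1}(p_\nh-p_\ell)+V_{m,h}\bm\epsilon+(V_{m,h}f-f).
\]
In the sum, $0\le\ell-\nh\le n_1+h$. We bound the three terms by \eqref{eq:step}, \eqref{eq:sup} and Lemma~\ref{lem:VP}. With \eqref{eq:h}, this gives
\begin{equation}\label{eq:almost}
\|p_\nh-f\|_\infty\le C\Big(\eta n_1+\phi_m+\eta\sqrt m\,\big(\log(m+1)+t\big)\Big).
\end{equation}
If instead $m+h-1>\nb$, then $m\ge N/4$ and $\nb-\nh\le n_1+h$. We then compare $p_\nh$ with $p_\nb$, using \eqref{eq:step} and \eqref{eq:fixed}. Since $e_\nb\log N\le\eta\sqrt N\log N\le C\eta\sqrt m\log(m+1)$, we obtain \eqref{eq:almost} again.

It remains to bound the right side of \eqref{eq:almost}. If $m\le n_*$, then $\phi_m\le\Psi$. Otherwise $e_m<\eta\sqrt m$, so $\phi_m\le\eta\sqrt m\log(1+\sqrt m)$, which is absorbed by the last term. By \eqref{eq:degree} we have $m\le C(n_*+t^2)$, and hence
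\[
\sqrt m\,\big(\log(m+1)+t\big)\le C\big(\sqrt{n_*}\log(n_*+1)+t\sqrt{n_*}+t^2\big).
\]
The tail bound now follows from \eqref{eq:range}. Its threshold is at most $Ct^2\Psi$, and integration over $t$ bounds the expectation.
\end{proof}

\subsection{Sharpness}

The next theorem completes \eqref{eq:main}. It holds for each admissible noise distribution.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:noise}. For every nonincreasing nonnegative sequence $e$ there is a polynomial $f\in\F(e)$ with $\E\|p_\nh-f\|_\infty\ge c\Psi$.
\end{theorem}
\begin{proof}
Let $M_0$ be a large constant depending only on $K$, to be fixed at the end.

Suppose first that $\Psi\le(M_0+1)\eta$, and take $f=e_\nb T_{\nb+1}\in\F(e)$. The error is at least $E_\nb(f)=e_\nb$. It is also at least the modulus of the $T_0$ coefficient of $p_\nh-f$, which is $|z_0|/\sqrt N$. Here $z_0=N^{-1/2}\sum_id_i^2\epsilon_i$ satisfies $\E z_0^2\ge\sigma^2/4$, and $\E z_0^4\le C\sigma^4$ by \eqref{eq:lin}. H\"older's inequality gives $\E|z_0|\ge c\sigma$. The expected error is thus at least $c\eta$, as required.

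Now let $\Psi>(M_0+1)\eta$, and let $m\le n_*$ maximize $\phi_m$. Then $\phi_m\ge\Psi/2$ and $N\ge m>M_0$. In particular $n_*>1$, so $e_m\ge\eta\sqrt m$. Put $n=\lfloor10^{-4}m\rfloor$ and $\tau=\sigma+e_\nb=\eta\sqrt N$. By \cite[Thm.~I]{rudin}, there are signs $\xi_k=\pm1$ such that $|\sum_{k=1}^n\xi_k\zeta^k|\le5\sqrt n$ whenever $|\zeta|=1$. Define $f=g+w+\beta T_{\nb+1}$, where
\[
g=5\eta\sum_{k=1}^n\xi_kT_k,\qquad
w=\sum_{j=1}^nb_j(T_{n+j}-T_{n-j}),\qquad
b_j=\frac1{100}\Big(\frac1\eta+\frac j{e_m}\Big)^{-1},
\]
and where $\beta=0$ if $e_\nb\le10\sigma$ and $\beta=e_\nb/2$ otherwise. The term $g$ forces $C_p$ to stop near $n$. The term $w$ is a damped Fej\'er polynomial, whose truncation at $n$ is large. The last term makes $\hat\sigma$ comparable to $\tau$.

We check that $f\in\F(e)$. First, $\|g\|_\infty\le25\eta\sqrt n\le e_m/4$. Next,
\[
w(\cos\omega)=-2\sin n\omega\sum_{j=1}^nb_j\sin j\omega,
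\]
where the $b_j$ decrease and $jb_j\le e_m/100$. For $0<\omega\le\pi$, the terms with $j\le1/\omega$ contribute at most $e_m/100$ to the sum. By Abel summation, the others contribute at most $\pi e_m/100$. So $\|w\|_\infty\le e_m/4$. Therefore $E_k(f)\le\|f\|_\infty\le e_m\le e_k$ for $k<m$. For $m\le k\le\nb$ we have $E_k(f)\le\beta\le e_k$, and $E_k(f)=0$ for $k>\nb$.

We now locate $\nh$. Since $\sqrt{2/N}\,\theta_k$ is the $k$th Chebyshev coefficient of $f$ for $0<k<N$,
\[
3\tau\le|\theta_k|\le4\tau\quad(1\le k\le n),\qquad|\theta_k|\le\tau/100\quad(n<k\le\nb).
\]
Work on $\Omega(n,1)$. If $M_0$ is large, then
\[
0.98\sigma\le\frac{\|\bm z\|_{(\nb,N]}}{\sqrt{N-\nb}}\le1.02\sigma,\qquad
\beta\le\frac{\|\bm\theta\|_{(\nb,N]}}{\sqrt{N-\nb}}\le1.02\beta.
\]
For either value of $\beta$, the triangle inequality gives $0.98\max\{\sigma,\tau/11\}\le\hat\sigma\le1.02\tau$. Hence
\[
\max\{1.37\sigma,\tau/9\}\le\lambda\le1.5\tau,\qquad\lambda-1.01\sigma\ge\lambda/4\ge\tau/36.
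\]
If $\nh=n+k$ with $k>0$, then \eqref{eq:kept} and \eqref{eq:energy} give $(\lambda-1.01\sigma-\tau/100)\sqrt k\le C\sigma$. If $\nh=n-k$ with $k>0$, then \eqref{eq:dropped} and \eqref{eq:energy} give $(3\tau-1.01\sigma-\lambda)\sqrt k\le C\sigma$. Thus $|\nh-n|\le C$, and \eqref{eq:CS} and \eqref{eq:energy} yield $\|p_\nh-p_n\|_\infty\le C\eta$.

Finally, we evaluate the error at $x=1$. Comparison with an integral and concavity of the logarithm give
\[
f(1)-S_nf(1)\ge\sum_{j=1}^nb_j\ge\frac1{100}\Big(e_m\log\Big(1+\frac{\eta n}{e_m}\Big)-\eta\Big)\ge\frac1{100}\Big(\frac nm\phi_m-\eta\Big).
\]
By Chebyshev's inequality, $|S_n\bm\epsilon(1)|\le C\eta\sqrt m$ with probability at least $0.9$. So, by \eqref{eq:range}, with probability at least $1/2$ we have
\[
\|p_\nh-f\|_\infty\ge c\Psi-C\eta\sqrt m\ge\Big(c-\frac C{\log(1+\sqrt m)}\Big)\Psi.
\]
These constants do not depend on $M_0$. As $m>M_0$, a large enough $M_0$ finishes the proof.
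\end{proof}

\begin{corollary}\label{cor:rates}
Assume \eqref{eq:noise}, and let $R=\sup_{f\in\F(e)}\E\|p_\nh-f\|_\infty$.
\begin{enumerate}
\item[(a)] Let $e_m=Mm^{-s}$, and fix $M,s,\sigma>0$ and $K$. Then $R\asymp N^{-s/(2s+2)}$ as $N\to\infty$, with constants depending on these parameters.
\item[(b)] Let $e_m=M\rho^{-m}$ with $M>0$ and $\rho>1$. Then $R\asymp\eta n_*$, with constants depending on $K$ and $\rho$. In particular, $R\asymp\sqrt N\,e_\nb$ if $\sigma\le e_\nb$, and $R\asymp\sigma\log N/\sqrt N$ as $N\to\infty$ with $M$ and $\sigma$ fixed.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $\mu=(M/\eta)^{1/(s+1)}$. Then $\phi_m=\eta\mu\,r^{-s}\log(1+r^{s+1})$ with $r=m/\mu$, which is at most $C\eta\mu$. For large $N$, the index $m=\lfloor\mu\rfloor$ is at most $n_*$ and has $\phi_m\ge c\eta\mu$. Finally, $\eta\mu\asymp N^{-s/(2s+2)}$.

(b) The upper bound is \eqref{eq:range}, and the lower bound is trivial if $n_*=1$. Otherwise $e_{n_*}\ge\eta$. Then $m=\lceil n_*/2\rceil$ has $e_m\ge\eta\rho^{m-1}\ge c\eta m$, so $\phi_m\ge c\eta n_*$. In the two special cases, $n_*\asymp N$ and $n_*\asymp\log N$ respectively.
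\end{proof}

In case (a), a fixed degree of order $N^{1/(2s+1)}$ gives error $N^{-s/(2s+1)}$ up to logarithms, by Theorem~\ref{thm:fixed}. So the error of NoisyChebtrunc is not bounded by the minimum of \eqref{eq:MN} over $n$, even after multiplication by a power of $\log N$.

\section{Examples and other selection rules}

\subsection{Spectral convergence followed by noise reduction}

The functions constructed in Theorem~\ref{thm:lower} have a long run of coefficients near the noise floor. If $E_m(f)$ decreases steadily and quickly, the two stages predicted in \cite{MN} do describe the error, up to logarithms.

\begin{theorem}\label{thm:fast}
Assume \eqref{eq:noise}. Suppose that for some positive integer $B$,
\begin{equation}\label{eq:halving}
E_{m'}(f)\le\tfrac12E_m(f)\qquad\text{whenever }m\ge1\text{ and }m'\ge m+B\sqrt m.
\end{equation}
Then for $t\ge1$, with probability at least $1-\exp(-t^\alpha)$,
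\[
\|p_\nh-f\|_\infty\le C\Big(\sigma\sqrt{\frac{\nh+1}N}\,\big(\log^{1/\alpha}(\nh+2)+t\big)+E_\nb(f)\log N\Big),
\]
where $C$ depends only on $K$ and $B$.
\end{theorem}
\begin{proof}
Work on $\Omega(0,t)$, and let $\Delta=\|p_\nh-f\|_\infty$. Then $E_\nh(f)\le\Delta$. Put $m_j=(\lceil\sqrt{\nh+1}\rceil+jB)^2$. By \eqref{eq:halving}, $E_{m_j}(f)\le2^{-j}\Delta$. Let $j$ be the least index with $2^{-j}(5+\log(2m_j+1))\le1/2$. Then $j\le C\log\log(\nh+16)$, so
\[
m_j-\nh\le C\sqrt{(\nh+1)\log(\nh+2)}.
\]
Apply \eqref{eq:fixed} and \eqref{eq:step} at the degree $\ell=\min\{m_j,\nb\}$, noting that $\nu_\ell\le C\nu_\nh$. The bias term in \eqref{eq:fixed} is at most $\Delta/2$ if $\ell=m_j$, and at most $CE_\nb(f)\log N$ otherwise. Hence
\[
\Delta\le\|p_\ell-f\|_\infty+\|p_\ell-p_\nh\|_\infty\le\Delta/2+C\nu_\nh+CE_\nb(f)\log N.\qedhere
\]
\end{proof}

Condition \eqref{eq:halving} holds whenever $E_m(f)$ lies between two positive multiples of $\exp(-am^\gamma)$, with $a>0$ and $\gamma\ge1/2$. This includes the Runge function $1/(1+25x^2)$, whose even Chebyshev coefficients are geometric.

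\subsection{A non-analytic function}

Without a condition such as \eqref{eq:halving} the prediction fails, even for a function that does not depend on $N$.

\begin{theorem}\label{thm:abs}
Let $f(x)=|x|$, and assume \eqref{eq:noise} with $\sigma$ and $K$ fixed. As $N\to\infty$,
\[
\nh\sim\sqrt{\frac2{\pi\sigma}}\,N^{1/4},\qquad
\|p_\nh-f\|_\infty\sim\sqrt{\frac{2\sigma}\pi}\,N^{-1/4}\sim\frac{\sigma\nh}{\sqrt N},
\]
where $\sim$ means that the ratio tends to one in probability.
\end{theorem}
\begin{proof}
Write $f=\sum_ka_kT_k$. Here $a_k=0$ for odd $k$, and $a_k=4(-1)^{k/2-1}/(\pi(k^2-1))$ for even $k\ge2$. Interpolation adds each $a_k$ with $k>N$ to one coefficient of the same parity \cite[Ch.~4]{atap}, and $\sum_{k>N}|a_k|=O(1/N)$. So for $1\le k\le\nb$ we have $\theta_k=\sqrt{N/2}\,a_k+O(N^{-1/2})$, and $\theta_k=0$ if $k$ is odd.

Apply Lemma~\ref{lem:noise} with $r=3\log N$ to all intervals $I\subset(0,N]$, taking for $\bm w$ the restriction of $\bm\theta$ to $I$. With probability tending to one,
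\begin{equation}\label{eq:LLN}
\|\bm u\|_I^2=(1+o(1))\big(\|\bm\theta\|_I^2+\sigma^2|I|\big)\qquad\text{uniformly for }|I|\ge\log^3N.
\end{equation}
In particular $\lambda^2=(2+o(1))\sigma^2$, by \eqref{eq:tail}.

Let $\mu=(4N/(\pi^2\sigma^2))^{1/4}$, fix $0<\delta<1$, and put $n_\pm=\lfloor(1\pm\delta)\mu\rfloor$. For even $k$,
\[
\begin{aligned}
\theta_k^2&\le2\sigma^2(1+\delta)^{-4}+o(1)&&(n_+<k\le\nb),\\
\theta_k^2&\ge2\sigma^2(1-\delta)^{-4}-o(1)&&(2\le k\le n_-).
\end{aligned}
\]
If $\nh\ge n_++\log^3N$, then \eqref{eq:LLN} for $I=(n_+,\nh]$ gives
\[
\|\bm u\|_I^2\le\big(1+(1+\delta)^{-4}+o(1)\big)\sigma^2|I|<\lambda^2|I|,
\]
contrary to \eqref{eq:kept}. In the same way, $\nh\le n_--\log^3N$ contradicts \eqref{eq:dropped}. Thus $\nh\sim\mu$.

The terms $a_kT_k(0)$ with even $k\ge2$ are all negative, so
\[
\|S_\nh f-f\|_\infty=\sum_{k>\nh}|a_k|+O(1/N)\sim\frac2{\pi\mu}.
\]
By \eqref{eq:sup} with $t=\log N$, the noise contributes only $O(N^{-3/8}\log N)$. Since $2/(\pi\mu)=\sigma\mu/\sqrt N$, the theorem follows.
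\end{proof}

\subsection{Degree selection from the magnitudes of the coefficients}

One may ask whether another penalty would remove the loss in Corollary~\ref{cor:rates}(a). Call a rule $\nt\in\{0,\dots,N\}$, defined for each $N$, \emph{sign-blind} if it is a measurable function of $|u_0|,\dots,|u_N|$. This covers every criterion built from the weighted residual sums of squares, such as $C_p$, AIC, BIC and generalized cross-validation. It also covers Chebfun's StandardChop \cite{chop}. We require nearly the Monte Carlo rate on pure noise:
\begin{equation}\label{eq:zero}
\text{for }f=0\text{ and every }\delta>0,\qquad\PP\big[\|p_\nt\|_\infty>N^{\delta-1/2}\big]\to0.
\end{equation}
Mallows' $C_p$ has this property, by Theorem~\ref{thm:upper} with $e=0$. Let $\F_s$ be the class $\F(e)$ with $e_m=m^{-s}$, and put
\[
L=\log\log N,\qquad\psi_N(s)=\big(\sqrt L/N\big)^{2s/(4s+3)}.
\]

\begin{theorem}\label{thm:blind}
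Let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed, and let $1/4\le s_1<s_2<\infty$. The following hold as $N\to\infty$, with constants depending only on $\sigma,s_1,s_2$.
\begin{enumerate}
\item[(a)] For every sign-blind rule satisfying \eqref{eq:zero}, there are $s(N)\in[s_1,s_2]$ and $f_N\in\F_{s(N)}$ such that, when the target is $f_N$,
\[
\PP\big[\|p_\nt-f_N\|_\infty\ge c\,\psi_N(s(N))\big]\to1.
\]
\item[(b)] There is a sign-blind rule satisfying \eqref{eq:zero}, computable from $\bm u$ in $O(N)$ operations without knowledge of $\sigma$ or $s$, such that
\[
\sup_{s_1\le s\le s_2}\ \sup_{f\in\F_s}\PP\big[\|p_\nt-f\|_\infty>C\,\psi_N(s)\big]\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I_j=(2^j,2^{j+1}]$ and $\mu(s)=(N/\sqrt L)^{2/(4s+3)}$. For large $N$ we have $\mu(s)\le\sqrt N$, and
\begin{equation}\label{eq:mu}
\psi_N(s)=\mu(s)^{-s}=N^{-1/2}L^{1/4}\mu(s)^{3/4}.
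\end{equation}

(a) Because of the weights $d_0$ and $d_N$, the $z_k$ are not independent. We therefore compare the law $\PP_f$ of $\bm u$ with $\QQ_f=\mathcal N(\bm\theta,\sigma^2\bm I)$. In terms of $\bm v=\bm U^T(\bm u-\bm\theta)$,
\[
\frac{d\PP_f}{d\QQ_f}=2\exp\Big(-\frac{v_0^2+v_N^2}{2\sigma^2}\Big),
\]
and under $\QQ_f$ this ratio is uniform on $[0,2]$. Hence every event $A$ satisfies
\begin{equation}\label{eq:compare}
\QQ_f(A)^2\le\PP_f(A)\le2\QQ_f(A).
\end{equation}
Take $\delta=1/(4s_2+3)$ and $A=\{\nt>N^\delta\}$. If $f=0$, then on $A$ we have $\sqrt N\|p_\nt\|_\infty\ge\|\bm z\|_{(0,\lfloor N^\delta\rfloor]}$. By \eqref{eq:quad}, the right side exceeds $\sigma N^{\delta/2}/2$ with probability tending to one. So \eqref{eq:zero} gives $\PP_0(A)\to0$, and then $\QQ_0(A)\to0$.

Let $J=\{j:\mu(s_2)\le2^j\le\mu(s_1)\}$, so that $|J|\ge c\log N$. For $j\in J$ define
\[
g_j=\gamma N^{-1/2}(L/2^j)^{1/4}\sum_{k\in I_j}T_k,\qquad\gamma=\min\{\sigma,2^{-s_2}\}.
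\]
The event $A$ is invariant under sign changes of the $u_k$. Averaging over the signs of the coordinates $\theta_k$ of $g_j$ gives
\[
\QQ_{g_j}(A)=\int_A\Lambda_j\,d\QQ_0,\qquad
\Lambda_j=\prod_{k\in I_j}\exp\Big(-\frac{\theta_k^2}{2\sigma^2}\Big)\cosh\frac{\theta_ku_k}{\sigma^2}.
\]
Under $\QQ_0$ the $\Lambda_j$ are independent with mean one. Their second moments are
\[
\prod_{k\in I_j}\cosh\frac{\theta_k^2}{\sigma^2}\le\exp\Big(\frac{\gamma^4L}{8\sigma^4}\Big)\le\sqrt{\log N}.
\]
The variance of $|J|^{-1}\sum_j\Lambda_j$ thus tends to zero, and so $|J|^{-1}\sum_j\QQ_{g_j}(A)\to0$. By \eqref{eq:compare}, we can choose $j=j(N)\in J$ with $\PP_{g_j}(A)\to0$.

Let $f_N=g_j$, and define $s=s(N)$ by $\mu(s)=2^j$. By \eqref{eq:mu}, $\|g_j\|_\infty=\gamma\psi_N(s)\le2^{-(j+1)s}$, so $g_j\in\F_s$. With $m=2^{j-1}$ we have $V_{m,m}g_j=0$, and Lemma~\ref{lem:VP} gives $E_m(g_j)\ge\|g_j\|_\infty/7$. Outside $A$ we have $\nt\le N^\delta\le m$ for large $N$, so the error is at least $\gamma\psi_N(s)/7$.

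(b) Consider the blocks $I_j$ with $\log N\le2^j\le\nb/2$. Apply Lemma~\ref{lem:noise} with $r=2L$ to these blocks and to $(\nb,N]$. In each case, \eqref{eq:lin} bounds the cross term $2\sum_{k\in I}\theta_kz_k$ in modulus by $\frac12\|\bm\theta\|_I^2+C\sigma^2L$. So with probability $1-O(1/\log N)$, all these intervals satisfy
\begin{equation}\label{eq:test}
\tfrac12\|\bm\theta\|_I^2-C_1\sigma^2\sqrt{|I|L}\le\|\bm u\|_I^2-\sigma^2|I|\le\tfrac32\|\bm\theta\|_I^2+C_1\sigma^2\sqrt{|I|L},
\end{equation}
where $C_1$ is an absolute constant. Flag the block $I_j$ if
\[
\|\bm u\|_{I_j}^2>\hat\sigma^2\big(2^j+8C_1\sqrt{2^jL}\big).
\]
Let $\nt$ be the right endpoint of the last flagged block. If no block is flagged, let $\nt$ be the least power of two that is at least $\log N$.

Let $f\in\F_s$, write $\mu=\mu(s)$, and suppose that \eqref{eq:test} holds. Since $s\ge1/4$, \eqref{eq:tail} gives $\|\bm\theta\|_{(\nb,N]}^2=O(\sqrt N)$. Hence for large $N$, uniformly in $f$ and $s$,
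\[
|\hat\sigma^2-\sigma^2|\le2C_1\sigma^2\sqrt{L/(N-\nb)}\le\sigma^2/2.
\]
The threshold for $I_j$ therefore exceeds $\sigma^22^j$ by between $2C_1$ and $18C_1$ times $\sigma^2\sqrt{2^jL}$. By \eqref{eq:test}, a flagged block has $\|\bm\theta\|_{I_j}^2\ge c\sqrt{2^jL}$, and an unflagged block has $\|\bm\theta\|_{I_j}^2\le C\sqrt{2^jL}$.

For $f=0$ no block is flagged, and \eqref{eq:zero} follows from \eqref{eq:sup}. In general $\|\bm\theta\|_{I_j}^2\le N2^{-2js}$, so a flagged block has $2^j\le C\mu$. Let $m$ be the least power of two with $m\ge\max\{\nt,\mu\}$. Then $m\le C\mu\le\nb/2$ for large $N$, and the blocks with $\nt\le2^j\le m$ are unflagged. By Lemma~\ref{lem:VP}, \eqref{eq:CS} and \eqref{eq:mu},
\begin{align*}
\|S_\nt f-f\|_\infty&\le\|V_{m,m}f-f\|_\infty+\sum_{\nt\le2^j\le m}\sqrt{2^{j+1}/N}\,\|\bm\theta\|_{I_j}\\
&\le7m^{-s}+CN^{-1/2}L^{1/4}m^{3/4}\le C\psi_N(s).
\end{align*}
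Finally, \eqref{eq:sup} with $t=\sqrt{\log N}$ gives $\|S_\nt\bm\epsilon\|_\infty\le C\sqrt{\mu\log N/N}=o(\psi_N(s))$, with probability at least $1-1/N$.
\end{proof}

\section{Discussion}

For Gaussian noise and $s\ge1/4$, three powers of $1/N$ have appeared on the classes $\F_s$, with exponents
\[
\frac s{2s+2}<\frac{2s}{4s+3}<\frac s{2s+1}.
\]
The first belongs to Mallows' $C_p$. The second belongs to the best sign-blind rule, in the sense of Theorem~\ref{thm:blind}. The third is reached, up to logarithms, by a degree tuned to $s$. Thus $C_p$ is well justified under a condition such as \eqref{eq:halving}. For less smooth functions, a rule that satisfies \eqref{eq:zero} and attains the third exponent over a range of $s$ must use the signs of the coefficients. Lepski's method does so when it compares the truncations in the uniform norm.

Several questions remain. We have not tracked the constants in \eqref{eq:main}. Their dependence on $K$ matters for strongly heteroskedastic noise, which is the setting of \cite{NZ}. Our proofs also rely on independent noise and on discrete orthogonality at the Chebyshev points. It would be useful to find the analogue of $\Psi$ for correlated noise, for other sample points, and in several variables.

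\begin{thebibliography}{99}
\small

\bibitem{AGR} J.~Arbel, G.~Gayraud, and J.~Rousseau. Bayesian optimal adaptive estimation using a sieve prior. \emph{Scand. J. Stat.}, 40(3):549--570, 2013.

\bibitem{chop} J.~L. Aurentz and L.~N. Trefethen. Chopping a Chebyshev series. \emph{ACM Trans. Math. Software}, 43(4):33, 2017.

\bibitem{belloni} A.~Belloni, V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{J. Econometrics}, 186(2):345--366, 2015.

\bibitem{BM} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3(3):203--268, 2001.

\bibitem{CC} X.~Chen and T.~Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics}, 188(2):447--465, 2015.

\bibitem{chet} D.~Chetverikov. Tuning parameter selection in econometrics. arXiv:2405.03021, 2024.

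\bibitem{GN} E.~Gin\'e and R.~Nickl. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. \emph{Bernoulli}, 16(4):1137--1163, 2010.

\bibitem{GSS} F.~G\"otze, H.~Sambale, and A.~Sinulis. Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. \emph{Electron. J. Probab.}, 26, 2021. arXiv:1903.05964.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York, 2003.

\bibitem{lepski} O.~V. Lepski. Asymptotically minimax adaptive estimation. I: Upper bounds. Optimally adaptive estimates. \emph{Theory Probab. Appl.}, 36(4):682--697, 1991.

\bibitem{li} K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. \emph{Ann. Statist.}, 15(3):958--975, 1987.

\bibitem{mallows} C.~L. Mallows. Some comments on $C_p$. \emph{Technometrics}, 15(4):661--675, 1973.

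\bibitem{MN} T.~Matsuda and Y.~Nakatsukasa. Polynomial approximation of noisy functions. arXiv:2410.02317, 2024.

\bibitem{NZ} Y.~Nakatsukasa and Y.~Zhang. Efficient function approximation under heteroskedastic noise. arXiv:2508.08683, 2025.

\bibitem{rudin} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.

\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.

\bibitem{shibata} R.~Shibata. An optimal selection of regression variables. \emph{Biometrika}, 68(1):45--54, 1981.

\bibitem{spok} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24(6):2477--2498, 1996.

\bibitem{local} \emph{Sup-norm convergence rates of nonparametric least squares estimators via local perturbations}. Preprint, arXiv:2612.09358, 2026.

\bibitem{atap} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice, Extended Edition}. SIAM, Philadelphia, 2019.

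\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, third edition, 2002.

\end{thebibliography}

\end{document}
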